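# Backward Stable KKT Updates at Quadratic Cost per Stage for Block-wise quasi-Newton SQP on a Moving Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block-wise quasi-Newton updates linearize an optimal control problem with $N$ stages of dimension $n$ using $O(Nn^2)$ operations of linear algebra, but the KKT matrix is still factorized anew in every iteration. In model predictive control, two things prevent a standard factorization update: all stages change at once, and the shift of the horizon is a modification of full rank. This paper treats both with orthogonal transformations. Suppose that each stage changes by a matrix of bounded rank, that a new last stage starts as a copy of the previous one, and that a bounded number of working sets is tried per sample. Then, after at most $N$ start-up samples, the linear algebra of every sample takes $O(Nn^2)$ operations, for all $N$ and $n$. This bound uses matrix multiplication with exponent below $5/2$. Conventional arithmetic gives $O(Nn^2\log n)$ for $N\ge n$. The computed steps have a small normwise backward error relative to the size of the recent stage data. The error bound depends neither on conditioning nor on elapsed time, and it is logarithmic in $N$. No convexity is required, and earlier KKT matrices may be singular. If $n$ is proportional to the number of states $n_{\mathrm x}$, the order $Nn^2$ is optimal on a fixed horizon and on a moving horizon with $N\ge 2n_{\mathrm x}$.

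**AMS classification:** 49M37; 90C53; 65F05; 65G50

## 1. Introduction

Nonlinear model predictive control (NMPC) computes a feedback action from an optimal control problem (OCP) that has to be treated within one sampling period. The worst-case cost of a single iteration therefore limits the size of the models that can be used. After a multiple shooting discretization [1], the problem reads as

$$
\begin{aligned}
\min_{w}\quad&\sum_{i=0}^{N}l_i(w_i)\\
\text{s.t.}\quad&x_0=\hat x_0,\\
&x_{i+1}=F_i(w_i),&&i=0,\dots,N-1,\\
&P_iw_i\le \bar p_i,&&i=0,\dots,N,
\end{aligned}\tag{1}
$$

where $w_i=(x_i,u_i)\in\mathbb R^{n_{\mathrm x}+n_{\mathrm u}}$ for $i<N$, $w_N=x_N$, and $\hat x_0$ is the current state estimate. The real-time iteration (RTI) [6] takes one step of sequential quadratic programming (SQP) per sample, usually after shifting the previous iterate by one stage. With $n$ primal and dual variables per stage, such a step needs $N$ Jacobians and an $O(Nn^3)$ factorization of the Karush-Kuhn-Tucker (KKT) matrix.

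For dense problems, quasi-Newton methods remove both expenses. The two-sided rank-one (TR1) formula [11] replaces the Jacobian evaluation, and the KKT factorization can be updated at quadratic cost [12]. Structured problems call for partitioned updates [1, 10], which modify each block separately. Hespanhol and Quirynen [13] developed a block-wise TR1 method for (1), together with a lifted collocation variant whose preparation phase needs no factorization and no matrix-matrix product. Their method does not make the quadratic program (QP) any cheaper. In their chain-of-masses experiment with an explicit integrator, the QP takes 37.82 of the remaining 43.99 ms. This raises the question whether the whole real-time iteration can have quadratic cost per stage.

A single change of the working set can be incorporated in an optimal control factorization in $O(Nn^2)$ operations [15, 16, 18]. A block-wise update has rank proportional to $N$, however, and in a Riccati recursion these ranks accumulate from stage to stage. Balanced elimination trees behave better. Davis and Hager [3] modify a sparse Cholesky factor along one path of the tree. Dong et al. [8] propagate low-rank changes through the Schur complements of a nested dissection, using fast matrix multiplication. Pas and Patrinos [19] update a cyclic reduction factorization for strongly convex control problems.

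Applied to a positive definite reformulation on a fixed horizon, the techniques of [3, 8] would already give $O(Nn^2)$ up to logarithmic factors in exact arithmetic. We take from them the idea of letting ranks add along a balanced tree. They rely on Cholesky downdates or on updates of inverses, whose accuracy depends on the conditioning of the intermediate matrices, and quasi-Newton formulas do not control that conditioning. They also do not cover the shift, which is not a modification of low rank.

### 1.1. Contributions and outline

The main result, Theorem 5.3, is an algorithm that follows the KKT systems of a block-wise quasi-Newton RTI for an unlimited time. It assumes corrections of bounded rank per stage, a shift that duplicates the last stage, and a bounded number of solves per sample. It has three ingredients.

1. **An orthogonal update that does not inflate rank.** A correction of rank $r$ in a partial QR factorization can be absorbed so that the remaining rows change by rank at most $r$. No nonsingularity is needed. On a fixed horizon this gives a cost of $O(Nn^2)$ with any subcubic matrix multiplication, and $O(Nn^2\log n)$ with the conventional one.
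2. **A shift at quadratic cost.** The stages are stored in a ring. For short horizons, the factors affected by a shift are obtained from those of one revolution earlier. With a multiplication exponent below $5/2$, and after at most $N$ start-up samples, a sample costs $O(Nn^2)$ for all $N$ and $n$. This includes horizons so short that the bound is below the cost of refactorizing a single stage.
3. **A backward error bound that is uniform in time.** It is relative to the norms of the recent stage data and contains no condition number.

We also prove that the order $Nn^2$ is optimal when $n=O(n_{\mathrm x})$ and the horizon is either fixed or of length $N\ge2n_{\mathrm x}$. The results concern linear algebra only. The SQP iterates are unchanged, and the number of active-set iterations per QP is not bounded here.

Section 2 formulates the sequence of linear systems. Sections 3 and 4 treat the fixed and the moving horizon. Section 5 contains the rounding error analysis and the main theorem, and Section 6 the lower bounds. Section 7 returns to multiple shooting and lifted collocation, and Section 8 concludes.

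## 2. Block-wise quasi-Newton SQP as a Sequence of Cyclic Systems

### 2.1. SQP algorithm with TR1 Jacobian updates

Each iteration of the method in [13] solves the QP

$$
\begin{aligned}
\min_{\Delta w}\quad&\sum_{i=0}^{N}\tfrac12\Delta w_i^\top H_i\Delta w_i+g_i^\top\Delta w_i\\
\text{s.t.}\quad&\Delta x_0=\hat x_0-x_0,\qquad a_i+A_i\Delta w_i=\Delta x_{i+1},\qquad P_i\Delta w_i\le p_i .
\end{aligned}\tag{2}
$$

Here $a_i=F_i(w_i)-x_{i+1}$, $p_i=\bar p_i-P_iw_i$, and the gradient $g_i$ includes an adjoint correction for the inexact Jacobian $A_i$. After the step,

$$
A_i\leftarrow A_i+\alpha_i\rho_i\tau_i^\top,\qquad i=0,\dots,N-1,\tag{3}
$$

where $\rho_i$ and $\tau_i$ are the residuals of the forward and adjoint secant conditions and $\alpha_i$ is a scalar. Only the rank of (3) matters below.

### 2.2. Cyclic form of the KKT system

Let the diagonal $0$-$1$ matrix $\Gamma_i$ mark the working set at stage $i$, and let $\lambda_{-1}$ be the multiplier of the initial condition. For $i=0,\dots,N-1$, the KKT equations are

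$$
\begin{aligned}
H_i\Delta w_i+A_i^\top\lambda_i+P_i^\top\mu_i-\begin{bmatrix}\lambda_{i-1}\\0\end{bmatrix}&=-g_i,\\
A_i\Delta w_i-\Delta x_{i+1}&=-a_i,\\
\Gamma_iP_i\Delta w_i+(I-\Gamma_i)\mu_i&=\Gamma_ip_i .
\end{aligned}\tag{4}
$$

One more group, with index $N$, collects the terminal stationarity condition, the terminal working-set equations and the initial condition.

Define the link variables $\zeta_i=(\Delta x_i,\lambda_{i-1})\in\mathbb R^d$ with $d=2n_{\mathrm x}$. Define the local variables $v_i=(\Delta u_i,\mu_i)$ for $i<N$ and $v_N=\mu_N$. The system becomes

$$
J_iv_i+L_i\zeta_i+R_i\zeta_{i+1}=b_i,\qquad i=0,\dots,N,\qquad \zeta_{N+1}:=\zeta_0,\tag{5}
$$

or $Mz=b$ for short. A similar circular closure of the horizon is used in [19].

The block $M_i=[J_i\ L_i\ R_i]$ has $d+\dim v_i$ rows, so $M$ is square. Let $n$ be the largest number of rows of a block. We call $M_0,\dots,M_{N-1}$ the *stage blocks*, which are taken to be of equal size, and $M_N$ the *boundary block*. Sections 3–5 use no other property of these matrices.

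**Definition 2.1.** A *round* consists of the following operations.

1. Optionally, a *shift* $(M_0,\dots,M_{N-1},M_N)\leftarrow(M_1,\dots,M_{N-1},M_{N-1},M_N)$.
2. A *correction* $M_i\leftarrow M_i+U_iV_i^\top$ of every block, where $U_i$ and $V_i$ have at most $\bar r$ columns and are scaled so that $\|U_i\|\le1$.
3. The solution of $Mz=b$ for a given $b$.

The horizon is *fixed* if no round contains a shift. It is *moving* if any $\bar k$ consecutive rounds contain a shift. On a fixed horizon we put $\bar k=1$.

The update (3) changes $M_i$ by rank two. A BFGS update of $H_i$ adds rank two, and changing one entry of $\Gamma_i$ adds rank one. One round therefore corresponds to one trial working set.

All norms are Euclidean or spectral, and logarithms have base two. Constants may depend on $\bar r$, $\bar k$ and the kernels introduced next, but on nothing else.

### 2.3. Dense kernels

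**Assumption 2.2.** There are numbers $\omega\in(2,3]$ and $\varepsilon\ge0$ such that the following holds for operands of dimensions $O(n)$.

- **(AS1)** A product of matrices of order $r$ costs $O(r^\omega)$. A QR factorization of an $r_1\times r_2$ matrix of any rank, $r_1\ge r_2$, costs $O(r_1r_2^{\omega-1})$ in thin form and $O(r_1^\omega)$ in full form.
- **(AS2)** The computed $A\pm B$ and $AB$ have errors of at most $\varepsilon(\|A\|+\|B\|)$ and $\varepsilon\|A\|\|B\|$, respectively.
- **(AS3)** A QR factorization of $A$ returns $\hat Z$ and an upper triangular $C$ such that $\|\hat Z-Z\|\le\varepsilon$ and $\|A-ZC\|\le\varepsilon\|A\|$ for some $Z$ with orthonormal columns.
- **(AS4)** Back substitution with a nonsingular triangular $T$ returns the exact solution for a matrix within $\varepsilon\|T\|$ of $T$.

Exact arithmetic is the case $\varepsilon=0$. In floating-point arithmetic without overflow or underflow, the conventional kernels satisfy the assumption with $\omega=3$, where $\varepsilon$ is the unit roundoff times a polynomial in $n$ [14]. By [4, 5], the same is true for every $\omega$ above the exponent of matrix multiplication. In particular, $\omega=2.81$ [20] and $\omega=2.38$ [2] are admissible.

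Rectangular products are computed in square blocks. A product with dimensions $O(n)$, $O(n)$ and $r=O(n)$ thus costs $O(n^2r^{\omega-2})$. Sections 3 and 4 assume exact arithmetic.

## 3. Orthogonal Factorization Updates on a Fixed Horizon

### 3.1. Structured orthogonal factorization

We start from the structured QR factorization of Wright [22]. Place the blocks at the leaves of a binary tree obtained by repeated halving. Its height is $h=\lceil\log(N+1)\rceil\le\log 2N$. Add a *closing node* above the root. A node at depth $t$ has *level* $h-t$, and the closing node has level $h+1$. Level $j$ then contains $O(N2^{-j})$ nodes, each with at most $2^j$ leaves.

Every node has a matrix $X$, called its *front*, whose first $e$ columns are to be eliminated. The node stores

$$
X=QW,\qquad W=\begin{bmatrix}T&S\\0&Y\end{bmatrix},\tag{6}
$$

where $Q$ is orthogonal and $T$ is upper triangular of order $e$. Except at the closing node, $Y=[L\ R]\in\mathbb R^{d\times2d}$ acts on the link variables at the two ends of the node's segment. The fronts are defined as follows.

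- At a leaf, $X=M_i$ and $e=\dim v_i$.
- At an inner node whose children store $[L'\ R']$ and $[L''\ R'']$, we have $e=d$ and
$$
X=\begin{bmatrix}R'&L'&0\\L''&0&R''\end{bmatrix}.\tag{7}
$$
The three column groups belong to the middle, left and right link variable.
- At the closing node, $X=L+R$ is formed from the root and $e=d$. Here $S$ and $Y$ are empty.

To solve $Mz=b$, first pass upwards and compute $(f_\nu,y_\nu)=Q_\nu^\top b_\nu$ at each node $\nu$. Here $b_\nu=b_i$ at a leaf, and otherwise $b_\nu$ stacks the vectors $y$ of the children. Then pass downwards and obtain the variables $\xi_\nu$ eliminated at $\nu$ from

$$
T_\nu\xi_\nu+S_\nu\bar\zeta_\nu=f_\nu,\tag{8}
$$

where $\bar\zeta_\nu$ denotes the two end links, which are already known.

**Lemma 3.1.** *The factorization exists for every $M$ and costs $O(Nn^\omega)$. The matrix $M$ is nonsingular if and only if all $T_\nu$ are nonsingular. In that case the two passes solve $Mz=b$ in $O(Nn^2)$ operations.*

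*Proof.* Each step of the upward pass multiplies a group of equations by an orthogonal matrix, and each unknown is eliminated at exactly one node. The equations (8) therefore form a square block triangular system that is orthogonally equivalent to (5), with diagonal blocks $T_\nu$. There are $O(N)$ fronts of dimensions $O(n)$. ∎

### 3.2. A rank-preserving update of a front

The matrix $Y$ in (6) can be rotated freely from the left. A standard QR update [9] rotates all of its rows, so that the parent front changes by full rank. Even a loss of a constant factor in rank would compound over the levels. Algorithm 1 avoids any loss. It confines a block version of the two sweeps of [9] to the first $e$ rows of $W$ and at most $r$ combinations of the other rows.

---

**Algorithm 1.** Update of one front.

**Input:** $Q,W$ as in (6), where $Y$ has $q$ rows, and $U,V$ with $r\ge1$ columns.

1. Split $Q^\top U=\begin{bmatrix}U_1\\U_2\end{bmatrix}$ after row $e$. If $q>r$, compute a thin QR factorization $U_2=ZC$. Otherwise set $Z=I$ and $C=U_2$.
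2. Set $E=\operatorname{diag}(I_e,Z)$, $\ \bar W=\begin{bmatrix}T&S\\0&Z^\top Y\end{bmatrix}$ and $\bar U=\begin{bmatrix}U_1\\C\end{bmatrix}$.
3. By the two sweeps described below, find an orthogonal $\Omega$ in product form such that
$$\Omega^\top(\bar W+\bar UV^\top)=\bar W^+=\begin{bmatrix}T^+&S^+\\0&\bar Y^+\end{bmatrix}$$
with $T^+$ upper triangular.
4. Set $\tilde U=Z$, $\ \tilde V^\top=\bar Y^+-Z^\top Y$ and $Y^+=Y+\tilde U\tilde V^\top$.
5. Set $Q^+=Q+\big((QE)\Omega-QE\big)E^\top$.

**Output:** $Q^+$, the matrix $W^+$ with blocks $T^+,S^+,Y^+$, and the emitted correction $(\tilde U,\tilde V)$.

---

For line 3, split the rows of $\bar W$ and $\bar U$ into consecutive groups of $r$, the last of which may be shorter. Split the first $e$ columns of $\bar W$ in the same way.

*First sweep.* For decreasing $j$, use a QR factorization of row groups $j$ and $j+1$ of $\bar U$ to annihilate group $j+1$, and apply the same transformation to $\bar W$. Afterwards, add the transformed $\bar U$ times $V^\top$ to the transformed $\bar W$.

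*Second sweep.* For increasing $j$, triangularize column group $j$ within row groups $j$ and $j+1$, or within row group $j$ alone if it is the last one. Apply the transformation to all later columns. In both sweeps, entries that are known to vanish are not computed.

**Lemma 3.2.** *Let $r$ and the dimensions of $X$ be $O(n)$. For arbitrary input, Algorithm 1 returns a factorization $X+UV^\top=Q^+W^+$ of the form (6) in $O(n^2r^{\omega-2})$ operations. The emitted correction has $\min(r,q)$ columns.*

*Proof.* *Step 1: the sweeps.* When the first sweep combines row groups $j$ and $j+1$, both vanish in the column groups before $j$. Group $j+1$ is not touched again in this sweep. The first $e$ columns therefore end up in block Hessenberg form. The transformed $\bar U$ is supported in the first row group, so the addition preserves this form. The second sweep removes the subdiagonal blocks one by one and triangularizes the diagonal blocks.

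*Step 2: the identity.* Since $E^\top E=I$, the matrix

$$
\Theta=(I-EE^\top)+E\Omega E^\top
$$

is orthogonal. Lines 4 and 5 state that

$$
Q^+=Q\Theta,\qquad W^+=(I-EE^\top)W+E\bar W^+ .
$$

Using $\bar W=E^\top W$ and $E\bar U=Q^\top U$, we obtain

$$
\Theta W^+=(I-EE^\top)W+E\Omega\bar W^+=W+Q^\top UV^\top.\tag{9}
$$

Multiplication by $Q$ gives the claim.

*Step 3: the cost.* The sweeps consist of $O(n/r)$ transformations of order at most $2r$. Each is computed in $O(r^\omega)$ operations and applied to $\bar W$ and to $QE$ in $O(nr^{\omega-1})$. The other lines need one thin QR factorization and a bounded number of sums and of products with one dimension at most $r$. ∎

### 3.3. Cost of a round

By (7), corrections with $r'$ and $r''$ columns emitted by two children form a correction of the parent front with $r'+r''$ columns. This needs only permutation and padding with zeros. At the closing node, the two halves of $\tilde V$ are added. A round is therefore executed by calling Algorithm 1 once at every node, from the leaves upwards. Define

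$$
\Lambda=\begin{cases}1,&\omega<3,\\ \log\big(2\min(N,n)\big),&\omega=3.\end{cases}
$$

**Theorem 3.3.** *A round without a shift costs $O(Nn^2\Lambda)$ operations and needs $O(Nn^2)$ memory.*

*Proof.* By Lemma 3.2 and induction, an inner node of level $j$ receives at most $\min(\bar r2^j,2d)$ columns. The updates cost

$$
O\Big(Nn^2\sum_{j=0}^{h+1}2^{-j}\min(2^j,n)^{\omega-2}\Big).\tag{10}
$$

For $\omega<3$, the sum is bounded by a convergent geometric series. For $\omega=3$, its terms equal one while $2^j\le n$ and decay geometrically afterwards. The solve is covered by Lemma 3.1. ∎

The bound for $\omega=3$ can also be reached without any refactorization or matrix-matrix product. One calls Algorithm 1 for one column at a time. If a node emits more than $d$ rank-one terms, they are replaced by the $d$ rows of $Y^+-Y$.

## 4. Factorization Updates on a Moving Horizon

### 4.1. Ring storage for long horizons

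Regard the leaves as $N+1$ *slots*, and store $M_i$ in slot $(i+s)\bmod(N+1)$ after $s$ shifts. Since (5) is cyclic, this only permutes equations and unknowns. A shift now affects two slots. The boundary block overwrites the discarded first stage, and the copy of the last stage takes the former place of the boundary block.

**Lemma 4.1.** *With ring storage, a round with a shift costs $O(Nn^2\Lambda+n^\omega\log2N)$.*

*Proof.* Proceed from the leaves upwards. Factorize the two affected leaves and their $O(\log2N)$ ancestors from scratch. No other node has an affected descendant, so all other nodes are updated as in Theorem 3.3. ∎

### 4.2. Reuse of the previous revolution for short horizons

For small $N$, even one factorization of order $n$ is too expensive. The fronts above the boundary block differ by full rank from those of the previous round. However, they differ only by rank $O(N^2)$ from the fronts used when the boundary block last occupied the same slot. The reason is that all stage blocks descend from the last stage through $O(N)$ corrections.

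We therefore store several *versions* of each node: one for each slot below it, and one more, denoted by $*$. The *active* version in a round is the one labelled by the slot of the boundary block if that slot lies below the node, and $*$ otherwise. The root and the closing node need no version $*$. There are $O(N\log2N)$ versions in total.

Each version determines one version of each child, and these child versions are active whenever it is. A leaf has two versions, one for the boundary block and one for a stage block. Every version records the corrections that it has emitted during the last $\bar k(N+1)$ rounds. Only active versions are updated.

**Theorem 4.2.** *Let the horizon be moving, let $N^2<n$, and let the initial stage blocks be equal. After a set-up of $O(Nn^\omega\log2N)$ operations, every round costs*

$$
O\big(Nn^2\Lambda+n^2N^{2\omega-4}\big).
$$

*The memory is $O(Nn^2\log2N)$.*

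*Proof.* The set-up factorizes all versions from the leaves upwards. Since the stage blocks are equal, we may regard the result as the outcome of rounds $k\le0$ with shifts and empty corrections.

Consider a version that is active in round $k$, and let $k'<k$ be its previous active round. The boundary block returns to each slot after $N+1$ shifts, so $k-k'\le\bar k(N+1)$.

*Step 1: leaves.* If $k'=k-1$, the slot has not been affected by a shift. The version receives the ordinary correction with at most $\bar r$ columns. Otherwise we call the version *reactivated*.

A reactivated boundary version receives the corrections of $M_N$ from rounds $k'+1,\dots,k$.

A reactivated stage version must pass from the discarded occupant of its slot to the new last stage. The discarded occupant was created $N+1$ shifts earlier, as a copy of the last stage of that time. A shift does not change the value of $M_{N-1}$. Both the old and the new occupant are thus obtained from that same matrix by $O(N)$ corrections, which we keep on record. Their difference is the signed sum of these corrections.

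In both cases a reactivated leaf version receives $O(N)$ columns. This happens once per $N+1$ shifts. Hence a leaf version receives $O(N)$ columns in total during any $\bar k(N+1)$ consecutive rounds.

*Step 2: other nodes.* The child versions were active in round $k'$ as well. The front has therefore changed by exactly the corrections that they emitted in rounds $k'+1,\dots,k$. We concatenate these and call Algorithm 1 once. By induction, the active versions form a factorization of the current $M$.

*Step 3: ranks.* Suppose that a version is active in rounds $k_1<k_2$, and count columns over the rounds $k_1+1,\dots,k_2$. By Step 2, the version receives as many columns as its child versions emit. By Lemma 3.2, they emit at most as many as they receive. They are also active in rounds $k_1$ and $k_2$, so the argument can be repeated down to the leaves.

Apply this with $(k_1,k_2)=(k',k)$ to a node of level $j$. It receives at most $\bar r2^j$ columns if $k'=k-1$, and $O(N2^j)$ columns otherwise. Both numbers are $O(N^2)=O(n)$, so Lemma 3.2 applies.

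*Step 4: cost.* The versions with $k'=k-1$ cost $O(Nn^2\Lambda)$ together, as in (10). The other active versions lie on the paths from the two affected slots to the closing node. There are at most two per level, and they cost

$$
O\Big(\sum_{j=0}^{h+1}n^2(N2^j)^{\omega-2}\Big)=O\big(n^2N^{2\omega-4}\big).
$$

The factors occupy $O(Nn^2\log2N)$ memory. Level $j$ has $O(N)$ versions, each with $O(N2^j)$ recorded columns. All records thus occupy $O(N^3n)=O(Nn^2)$. ∎

## 5. Backward Stability over an Unlimited Number of Rounds

We now allow $\varepsilon>0$. The matrix $M$ refers to the stored blocks, whose corrections are themselves added in floating-point arithmetic. In matrix identities, $O(\cdot)$ denotes a term whose norm has that order.

### 5.1. Rounding errors in one front

**Lemma 5.1.** *Let $n\varepsilon$ be sufficiently small. Apply Algorithm 1 to a stored matrix $\hat Q$ with $\|\hat Q-Q\|\le\eta\le1$, where $Q$ is orthogonal, and let $\|W\|+\|U\|\|V\|\le\gamma$. Then there is an orthogonal $Q^+$ such that the computed output satisfies*

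$$
\begin{aligned}
\|\hat Q^+-Q^+\|&\le\eta+O(n\varepsilon),\\
Q^+W^+&=QW+UV^\top+O\big((\eta+n\varepsilon)\gamma\big),\\
Y^+&=Y+\tilde U\tilde V^\top+O(\varepsilon\gamma).
\end{aligned}\tag{11}
$$

*Moreover, $\|\tilde U\|\le2$ and $\|\tilde V\|\le2\|Y^+-Y\|+O(\varepsilon\gamma)$.*

*Proof.* Let $Z$ be the orthonormal matrix that (AS3) associates with line 1. Let $\Omega$ be the product of the orthogonal matrices that it associates with the sweeps. Define $E$, $\Theta$ and $Q^+=Q\Theta$ from these. The other symbols denote computed quantities. Lines 1 and 2 give

$$
E\bar U=Q^\top U+O\big((\eta+\varepsilon)\|U\|\big),\qquad \bar W=E^\top W+O(\varepsilon\gamma).
$$

By (AS2) and (AS3), each step of a sweep is an exact orthogonal transformation followed by an error of relative norm $O(\varepsilon)$. This includes the entries that are set to zero. There are $O(n)$ steps, so norms grow by a bounded factor and

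$$
\Omega\bar W^+=\bar W+\bar UV^\top+O(n\varepsilon\gamma),\qquad \hat Q^+=\hat Q\Theta+O(n\varepsilon).
$$

The second relation proves the first line of (11). Line 4 of the algorithm gives the third line of (11), and also

$$
W^+=(I-EE^\top)W+E\bar W^++O(\varepsilon\gamma).
$$

Substitution as in (9) proves the second line. Finally, the singular values of $\tilde U=\hat Z$ lie in $[1/2,2]$, which gives the last two bounds. ∎

The bound on $\tilde V$ depends on the size of the incoming correction only through the rounding term. This prevents any growth from one level to the next.

### 5.2. Backward error of the computed step

An *instance* is one run of the scheme of Theorem 3.3, Lemma 4.1 or Theorem 4.2, starting from its set-up. Put

$$
m=\bar kn,\qquad \varepsilon_*=c\,n^4\varepsilon\log2N,
$$

where $c$ is a sufficiently large constant.

**Lemma 5.2.** *Let $\varepsilon_*\le1$. Suppose that an instance has executed at most $4m$ rounds, and that $\|M_i\|\le\beta$ and $\|V_i\|\le\beta$ have held since its set-up. If all active $T_\nu$ are nonsingular, the computed solution satisfies*

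$$
\|M\hat z-b\|\le\varepsilon_*\big(\beta\|\hat z\|+\|b\|\big).\tag{12}
$$

*Otherwise $\sigma_{\min}(M)\le\varepsilon_*\beta$.*

*Proof.* *Step 1: orthogonality.* A factorization from scratch has $\eta\le\varepsilon$, and it is followed by $O(n)$ updates. By (11), every stored $\hat Q$ is within $O(n^2\varepsilon)$ of its orthogonal matrix $Q$.

*Step 2: residuals of the fronts.* Let $X$ be the front assembled from the stored block or from the stored matrices $Y$ of the children. We claim that every active front satisfies, once it has been processed,

$$
\|QW-X\|\le\delta:=c_1n^4\varepsilon\beta.\tag{13}
$$

Here $c_1$ is a constant, and $c$ is chosen so large that $(h+2)\delta\le\beta$. We use induction in the order in which the fronts are processed.

Wherever (13) holds, the last two column groups of (7) give $\|L\|\le\|L'\|+\delta$ and $\|R\|\le\|R''\|+\delta$. At a leaf both norms are at most $\beta+\delta$. Consequently, all fronts processed so far satisfy

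$$
\|L\|,\|R\|\le2\beta,\qquad \|Y\|\le4\beta,\qquad \|W\|\le9\beta.
$$

We include in the induction hypothesis that their emitted corrections satisfy $\|\tilde U\|\le2$ and $\|\tilde V\|\le17\beta$.

An incoming correction concatenates at most two emitted or given corrections, or $O(N)=O(n)$ of them in Theorem 4.2. Lemma 5.1 therefore applies with $\gamma=O(n\beta)$. By (AS2) and the third line of (11), the incoming correction differs from the actual change of $X$ by $O(n^2\varepsilon\beta)$. By Step 1 and the second line of (11), the residual $QW-X$ grows by $O(n^3\varepsilon\beta)$ in this update.

None of these constants depends on $c_1$. A factorization from scratch has residual $O(\varepsilon\beta)$, and $O(n)$ updates follow it. This proves (13) for a suitable $c_1$. Lemma 5.1 then gives $\|\tilde V\|\le16\beta+O(n\varepsilon\beta)\le17\beta$, which completes the induction.

*Step 3: the solve.* Let $z_\nu=(\xi_\nu,\bar\zeta_\nu)$ be the part of $\hat z$ on which $X_\nu$ acts. Put $\varrho_\nu=Y_\nu\bar\zeta_\nu-y_\nu$, which is empty at the closing node. Step 1, (13), (AS2) and (AS4) give

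$$
Q_\nu^\top(X_\nu z_\nu-b_\nu)=\begin{bmatrix}0\\ \varrho_\nu\end{bmatrix}+\epsilon_\nu,\qquad
\|\epsilon_\nu\|=O\big(n^4\varepsilon(\beta\|z_\nu\|+\|b_\nu\|)\big).
$$

At a leaf, $X_\nu z_\nu-b_\nu$ is a block of $M\hat z-b$. At any other node it stacks the vectors $\varrho$ of the children. Descending from the closing node, with one triangle inequality per level, we obtain

$$
\|M\hat z-b\|\le\sum_{j=0}^{h+1}\Big(\sum_{\nu\text{ of level }j}\|\epsilon_\nu\|^2\Big)^{1/2}.
$$

Each unknown occurs at most twice in one level, so $\sum\|z_\nu\|^2\le2\|\hat z\|^2$ there. The upward pass increases norms by a factor $1+O(n^2\varepsilon)$ per level, so $\sum\|b_\nu\|^2=O(\|b\|^2)$. This proves (12).

If some $T_\nu$ is singular, the square system (8) with zero right-hand side has a solution $\hat z\ne0$. Step 3 with $b=0$ gives $\|M\hat z\|\le\varepsilon_*\beta\|\hat z\|$. ∎

### 5.3. The main result

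It remains to limit the age of an instance without creating an expensive round. We use the standard technique of global rebuilding [17].

**Theorem 5.3.** *Under Assumption 2.2, there is an algorithm for the rounds of Definition 2.1, with set-up cost $O(Nn^\omega\log2N)$ and memory $O(Nn^2\log2N)$, that has the following properties.*

*(i) On a fixed horizon, every round costs $O(Nn^2\Lambda)$.*

*(ii) On a moving horizon, every round after the $N$-th shift costs*

$$
O\big(Nn^2\Lambda+n^2\min(N^2,n)^{\omega-2}\log2N\big).\tag{14}
$$

*This holds from the first round if $N^2\ge n$ or if the initial stage blocks are equal. For $\omega<5/2$, the bound is $O(Nn^2)$ for all $N$ and $n$. For $\omega=3$ and $N\ge n$, it is $O(Nn^2\log n)$.*

*(iii) Let $\varepsilon_*\le1$. In any round, let $\beta$ bound $\|M_i\|$ and $\|V_i\|$ over this round and the $4m$ preceding ones, where the initial blocks count as round $0$. Then the algorithm either returns $\hat z$ satisfying (12), or it finds a zero pivot and $\sigma_{\min}(M)\le\varepsilon_*\beta$. A zero pivot does not affect the guarantees for later rounds.*

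*Proof.* Use the scheme of Theorem 3.3 on a fixed horizon. On a moving horizon, use Lemma 4.1 if $N^2\ge n$ and Theorem 4.2 otherwise. Each instance carries its own copy of the blocks.

*Step 1: starting an instance.* The first two schemes can start from any blocks. To start the third, replace all stage blocks by the current $M_{N-1}$. Afterwards, apply the given corrections only to the boundary block and to the blocks that descend from $M_{N-1}$. After $N$ shifts, all other blocks have been discarded, and the instance holds the true $M$. The substitute blocks obey the same norm bound $\beta$.

If $N^2<n$ and the initial stage blocks differ, an additional instance of Lemma 4.1 serves the rounds up to the $N$-th shift. There are at most $\bar kN\le m$ of them.

*Step 2: rebuilding.* The initial instance serves until round $2m$. At each $k_0\in\{0,2m,4m,\dots\}$, copy the current blocks and start a new instance. Spread its set-up evenly over the next $m$ rounds, while recording the incoming shifts and corrections. During the following $m$ rounds, let it execute two recorded rounds per round.

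At round $k_0+2m$ the new instance has caught up. In the third scheme it has also seen at least $N$ shifts. It then serves rounds $k_0+2m+1,\dots,k_0+4m$.

The share of the set-up per round is $O(Nn^{\omega-1})$ in the first two schemes. In the third it is $O(Nn^{\omega-1}\log2N)$, with $N^2<n$. Both are $O(Nn^2\Lambda)$. The records need $O(mNn)=O(Nn^2)$ memory. This proves (i) and (14).

For $\omega<5/2$, the second term of (14) is at most $n^2N^{2\omega-4}\log2N=O(Nn^2)$. For $\omega=3$ and $N\ge n$, it is $n^3\log2N=O(Nn^2\log n)$.

*Step 3: accuracy.* The serving instance has executed at most $4m$ rounds, so Lemma 5.2 applies. The updates never divide by a pivot of $T_\nu$. This proves (iii). ∎

By the Rigal-Gaches theorem [14, Theorem 7.1], (12) means that

$$
(M+\delta M)\hat z=b+\delta b,\qquad \|\delta M\|\le\varepsilon_*\beta,\qquad \|\delta b\|\le\varepsilon_*\|b\|.
$$

We have not tried to minimize the power of $n$ in $\varepsilon_*$.

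## 6. Lower Bounds

Throughout this section, we consider (2) with $H_i=I$ and without inequality constraints.

### 6.1. Optimality of the quadratic cost

We allow unlimited preprocessing. An algorithm may read from a countable table of real numbers that depends in any way on the current and past matrices. It receives the right-hand side $b=(g,a,\hat x_0-x_0)$ and uses rational constants, arithmetic operations, square roots and comparisons. The proof below is a transcendence degree argument of the classical kind, see [21].

**Theorem 6.1.** *Suppose that $t$ entries of $A_0,\dots,A_{N-1}$ are algebraically independent over $\mathbb Q$. Any such algorithm that computes the exact step $\Delta w$ for every $b$ reads at least $t$ table entries for some $b$.*

*Proof.* Write $\Delta w=\Sigma b$. Choose the entries of $b$ algebraically independent over the countable field generated by the table and the $A_i$. Let $\mathbb K$ be the field generated by the table entries that are read for this $b$. Let $\bar{\mathbb K}$ be the field of real numbers that are algebraic over $\mathbb K$.

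For a row $\sigma^\top$ of $\Sigma$, the output $\sigma^\top b$ is algebraic over $\mathbb K(b)$. Hence $\psi(b,\sigma^\top b)=0$ for a polynomial $\psi$ over $\mathbb K$ of positive degree in its last argument. By the choice of $b$, this is an identity in $b$.

It follows that $\sigma^\top b'\in\bar{\mathbb K}$ for every rational $b'$ at which the leading coefficient of $\psi$ does not vanish. These vectors span the whole space, so $\Sigma$ has entries in $\bar{\mathbb K}$.

The matrix $\Sigma$ is surjective, since any $\Delta w$ is optimal for $g=-\Delta w$ and matching constraint data. It therefore has a right inverse over $\bar{\mathbb K}$. Each unit vector $\Delta w$ is thus the solution for some $b$ over $\bar{\mathbb K}$. The constraints $A_i\Delta w_i=\Delta x_{i+1}-a_i$ show that all entries of all $A_i$ lie in $\bar{\mathbb K}$. So $\mathbb K$ has transcendence degree at least $t$, and it needs at least $t$ generators. ∎

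On a fixed horizon, generic Jacobians give $t=Nn_{\mathrm x}(n_{\mathrm x}+n_{\mathrm u})$. On a moving horizon, once $N$ shifts have occurred, stage $i$ has received at least $N-1-i$ corrections that it shares with no other stage. Any Jacobian can be reached by $n_{\mathrm x}$ rank-one corrections. Thus $t\ge(N-n_{\mathrm x})n_{\mathrm x}(n_{\mathrm x}+n_{\mathrm u})$ can be attained.

For $n=O(n_{\mathrm x})$, the order $Nn^2$ is therefore optimal on a fixed horizon, and on a moving horizon with $N\ge2n_{\mathrm x}$.

### 6.2. Schemes based on rank-one modifications

The next result explains the choice of a balanced tree and the logarithm for $\omega=3$. A *condensing scheme* uses a fixed binary tree whose leaves are the stages $0,\dots,N-1$ in order. For each node it stores a matrix $Y$. The null space of $Y$ must consist of those pairs of end links that extend to a solution of the homogeneous equations (4) on the node's segment.

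**Theorem 6.2.** *There are Jacobians, and one rank-one correction of each, for which every condensing scheme needs at least $N\log\min(N,n_{\mathrm x})$ rank-one modifications of its stored matrices. For the same data, the Riccati cost-to-go matrices need at least $\tfrac12N\min(N,n_{\mathrm x})$.*

*Proof.* Change $A_i=[I\ \ 0]$ to $[I+\Pi_i\ \ 0]$, where $\Pi_i$ is the projector onto coordinate $1+(i\bmod n_{\mathrm x})$. On a segment of $\ell$ stages the initial state is free, and the transition matrix changes by rank $\min(\ell,n_{\mathrm x})$.

If $Y$ changes by rank $r$, the old and new null spaces share a subspace of codimension at most $r$ in the old one. The two transition matrices then agree on a subspace of codimension at most $r$. Hence $r\ge\min(\ell,n_{\mathrm x})$.

We show by induction that these minima sum to at least $\ell\log\min(\ell,n_{\mathrm x})$ over any tree with $\ell$ leaves. Let its two subtrees have $\ell_1$ and $\ell_2$ leaves. If $\ell\le n_{\mathrm x}$, convexity gives

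$$
\ell+\ell_1\log\ell_1+\ell_2\log\ell_2\ge\ell\log\ell .
$$

If $\ell>n_{\mathrm x}$, it suffices to show that

$$
\sum_{j:\ \ell_j<n_{\mathrm x}}\ell_j\log(n_{\mathrm x}/\ell_j)\le n_{\mathrm x}.
$$

A single term is at most $0.54\,n_{\mathrm x}$. By concavity, two terms sum to at most $\ell\log(2n_{\mathrm x}/\ell)\le n_{\mathrm x}$.

The cost-to-go matrices are diagonal in this example. An entry at stage $i$ increases exactly when its coordinate is doubled at some stage from $i$ on. The change has rank $\min(N-i,n_{\mathrm x})$, and summation gives the second claim. ∎

## 7. Application to Multiple Shooting and Lifted Collocation

For direct collocation, the linearized dynamics in (2) are replaced by

$$
a_i+\Delta x_i+B_i\Delta K_i=\Delta x_{i+1},\qquad G_i+D_i\Delta w_i+C_i\Delta K_i=0,
$$

where $K_i$ are the collocation variables and $G_i$ is the residual of the collocation equations. The TR1 formula acts on $[D_i\ C_i]$.

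Append $\Delta K_i$ and the multipliers of the collocation equations to the local variables $v_i$. This adds equally many equations and unknowns to block $i$, so the KKT system again has the form (5). The TR1 update is again a correction of rank two.

**Corollary 7.1.** *Consider the block-TR1 SQP method of [13], for multiple shooting or collocation, with Hessian blocks that are constant or receive updates of bounded rank. Suppose that each QP is solved by visiting a bounded number of working sets. Suppose that each of them has a nonsingular KKT matrix and differs from its predecessor in a bounded number of constraints per stage. In the RTI setting, let all stage data, including the working set, be shifted as in Definition 2.1.*

*Then a complete iteration needs a bounded number of function evaluations and adjoint sweeps per stage, and linear algebra of the cost stated in Theorem 5.3. In exact arithmetic, the iterates are those of the original method whenever the latter is defined. In floating-point arithmetic, Theorem 5.3(iii) applies to every KKT solve.*

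*Proof.* Each working set is one round. Forming right-hand sides, secant residuals and feasibility tests takes $O(Nn^2)$ operations. The same QPs are solved as in the original method, because lifted collocation is an exact elimination within the collocation QP [13, Section 4]. ∎

The lifted implementation in [13] maintains $C_i^{-1}$ by the Sherman-Morrison formula, so it needs every $C_i$ to remain invertible. Here only the current complete KKT matrix has to be nonsingular.

The hypothesis on the working sets holds, with a single working set, once the active set has settled. Conditions for this are given in [7]. The hypothesis on the Hessian covers Gauss-Newton approximations for affine residuals, such as quadratic tracking costs, as well as block-wise SR1 and BFGS updates. It does not cover the re-evaluated Gauss-Newton Hessian of a general nonlinear residual.

## 8. Conclusions and outlook

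The quadratic cost per stage of block-wise quasi-Newton updates extends to the KKT solve and, with sufficiently fast matrix multiplication, to the shift of the horizon. The algorithm uses orthogonal transformations, passes through singular matrices, and has a backward error bound that does not deteriorate with time.

These are complexity and stability results, and no timings are reported. The kernels with $\omega<5/2$ are of theoretical interest. The natural candidate for embedded use is the ring scheme of Lemma 4.1 with conventional kernels, whose break-even dimension against a tuned Riccati solver remains to be measured. For moving horizons with $N\ll n_{\mathrm x}$, the optimal order is open, and so is the question whether conventional arithmetic can approach $Nn^2$.
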